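# Minimax Rates for the Minimum Resource Threshold Policy: Combining the Direct and Indirect Approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum resource threshold policy (MRTP) is the smallest fraction of a block that must be treated for the block to reach an outcome target. Park, Chen, Yu and Kang (2024) estimate it from $N$ blocks with excess risk of order $N^{-\beta/(2\beta+d)}+r_er_\mu$. Here $\beta$ is the Besov smoothness of the policy, $d$ is the dimension, and $r_e,r_\mu$ are the errors of the propensity score and the outcome regression. We find the minimax excess risk under their assumptions, jointly in $(N,r_e,r_\mu)$ and including logarithmic factors. For rough policies, an accurate outcome regression reduces the sampling error itself, and the optimal rate can be polynomially smaller than both $r_\mu$ and $N^{-\beta/d}$. The rate is attained by minimizing the doubly robust loss inside a band formed by two plug-in policies. We also find the optimal sampling error when the effect of treating a whole block is bounded away from zero. It depends on the maximal block size and is faster than $N^{-1/2}$ for smooth policies.

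## 1 Introduction

Many allocation problems ask how little treatment is enough. Suppose units interact within blocks, and let $\mathcal Y(t,\mathbf X)$ be the expected outcome of a block with covariates $\mathbf X$ when each unit is treated with probability $t$. Given a target $\mathcal T$, Park et al. (2024) define the MRTP as

$$\theta^*(\mathbf X)=\inf\{t\in[0,1]:\mathcal Y(t,\mathbf X)\ge \mathcal T\},\qquad \inf\emptyset=1. \tag{1}$$

They consider two estimators. The *indirect* one plugs an estimated outcome regression into (1). The *direct* one minimizes a doubly robust loss over a Gaussian kernel space. For $\theta^*\in\mathcal B^\beta_{1,\infty}(\mathbb R^d)$, their Theorem 3.1 bounds the excess risk of the direct estimator at the rate

$$N^{-\beta/(2\beta+d)}+r_er_\mu . \tag{2}$$

A natural benchmark for the first term is $N^{-\min(1/2,\beta/d)}$, the familiar rate for Lipschitz losses over Hölder classes. We show that both halves of this exponent can be beaten, and we determine by how much.

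First, suppose $\beta<d/2$ and $r_\mu\ge N^{-1/2}$. With no further assumption, the minimax excess risk is of order

$$\min\bigg[\Big(\frac{\log N}{N}\Big)^{\beta/d},\ r_\mu\Big\{\frac{\log(eNr_\mu^2)}{Nr_\mu^2}\Big\}^{\frac{\beta}{2(d-\beta)}}\bigg]+r_er_\mu . \tag{3}$$

Second, suppose the covariates are bounded and the effect of treating a whole block is bounded away from zero. For blocks of size at most $M$ and $\beta>d/2$, the optimal sampling error for the overall outcome is

$$\min\big\{r_\mu^{1+1/M},\ N^{-(M+1)\beta/(2M\beta+d)}\big\}.$$

Both statements are cases of one theorem that covers every $\beta>0$. The table gives the exponent of $1/N$ in three examples with $r_\mu=N^{-1/4}$ and a known propensity score, ignoring logarithms.

| Setting | Bound (2) | Indirect bound (Lemma 3.1) | $\min(1/2,\beta/d)$ | Minimax rate |
|---|---|---|---|---|
| $d=9$, $\beta=3$ | 1/5 | 1/4 | 1/3 | **3/8** |
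| $d=9$, $\beta=3$, $M=2$, effect bounded below | 1/5 | 3/8 | 1/3 | **2/5** |
| $d=2$, $\beta=2$, $M=2$, effect bounded below | 1/3 | 3/8 | 1/2 | **3/5** |

The estimand, the loss and its double robustness are due to Park et al. (2024), who extend Chen, Li and Yu (2022). Dal Torrione, Park and Forastiere (2026) study a related problem with a population-level target and a prespecified policy class. The benchmark rate appears, for example, in Liautaud, Gaillard and Wintenberger (2025), whose Besov results require $\beta>d$ for the present class. Sadhanala, Wang and Tibshirani (2016) and del Álamo, Li and Munk (2021) find a similar elbow in regression with bounded variation.

Our analysis uses localization under margin conditions (Tsybakov, 2004; Massart and Nédélec, 2006), a method that Foster and Syrgkanis (2023) carry over to losses with nuisance functions. That theory predicts our exponent for $\beta>d/2$ once the growth of the risk is known. We also use the thresholding arguments and sparse priors of wavelet estimation (Donoho and Johnstone, 1998). Our minimax formulation follows the structure-agnostic models of Balakrishnan, Kennedy and Wasserman (2023); see also Bonvini et al. (2024). Audibert and Tsybakov (2007) and Sawarni et al. (2025) combine plug-in rules with risk minimization in other ways. We are not aware of earlier work that obtains the interaction between $N$ and $r_\mu$ in (3).

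Section 2 describes the model, Section 3 gives the estimator and the theorems, and Section 4 discusses limitations. Proofs are in the Supplementary Material.

## 2 Setup

### 2.1 Review: Notation and Outcomes

We observe $N\ge4$ independent copies of a block $\mathbf O=(\mathbf Y,\mathbf A,\mathbf X)$. The block size $n\in\{2,\dots,M\}$ is part of $\mathbf X$. Unit $j$ has outcome $Y_j\in[0,1]$, treatment $A_j\in\{0,1\}$, and $S_{-j}$ treated peers. Let

$$\mu_j^*(a,s,\mathbf X)=E(Y_j\mid A_j=a,S_{-j}=s,\mathbf X),\qquad e_j^*(a,s,\mathbf X)=\Pr(A_j=a,S_{-j}=s\mid \mathbf X).$$

The overall outcome (OV) and the spillover outcome (SO) use, respectively, the weights

$$w_{a,s}(t)=\binom{n-1}{s}t^{a+s}(1-t)^{n-a-s},\qquad w_{a,s}(t)=\mathbb 1(a=0)\binom{n-1}{s}t^{s}(1-t)^{n-1-s}.$$

Our results apply to both. In each case the weights sum to one over $(a,s)$, and we write

$$g(t,\mathbf X)=\frac1n\sum_{j,a,s}w_{a,s}(t)\,\mu_j^*(a,s,\mathbf X)-\mathcal T .$$

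We use $\|\cdot\|_p$ for Lebesgue norms and $\|\cdot\|_{P,p}$ for $L_p(P)$ norms. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $M$, $\mathcal T$ and the fixed parameters of the assumptions. They never depend on $N$, $r_e$, $r_\mu$ or the confidence parameter $\tau$.

### 2.2 Assumptions

Let $\mathbf Y^{(\mathbf a)}$ denote the potential outcomes.

- **(A1)** *Consistency*: $\mathbf Y=\mathbf Y^{(\mathbf A)}$.
- **(A2)** *Ignorability*: each $\mathbf Y^{(\mathbf a)}$ is independent of $\mathbf A$ given $\mathbf X$.
- **(A3)** *Overlap*: $\Pr(\mathbf A=\mathbf a\mid\mathbf X)\ge c>0$ for all $\mathbf a$.
- **(A4)** *Stratified interference*: $E(Y_j\mid\mathbf A,\mathbf X)$ is a function of $(A_j,S_{-j}/(n-1),\mathbf X_j,\mathbf X_{-j})$.
- **(A5)** *Monotonicity*: $\bar\mu(a,s,\mathbf X)=n^{-1}\sum_j\mu_j^*(a,s,\mathbf X)$ is nondecreasing in $a$ and $s$.
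- **(A6)** *Smoothness*: $\theta^*(\mathbf X)=f^*(Z)$ for a known summary $Z=Z(\mathbf X)\in\mathbb R^d$ with density at most $\bar p$, and $\|f^*\|_1+\sup_{t>0}t^{-\beta}\omega_r(f^*,t)_1\le L_0$.

Here $r>\beta$ is a fixed integer and $\omega_r(\cdot,t)_1$ is the $L_1$ modulus of smoothness of order $r$.

Assumptions (A1)–(A5) are those of Park et al. (2024), and (A6) is their Besov condition. The density bound and the integrability of $f^*$ are not displayed in their theorem, but the approximation step of its proof uses both. That proof also uses a tail condition on $Z$, which we do not need.

### 2.3 Excess Risk and Its Growth

Under (A1)–(A4) we have $g=\mathcal Y-\mathcal T$. Under (A5), $g$ is nondecreasing in $t$. For a policy $\theta$ with values in $[0,1]$, the excess risk of Park et al. (2024) is

$$\mathcal E(\theta)=R(\theta)-R(\theta^*)=E\int_{\theta^*(\mathbf X)}^{\theta(\mathbf X)}g(t,\mathbf X)\,dt .$$

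We index our results by $k\in\{1,2,\dots\}\cup\{\infty\}$. Condition (G$_\infty$) is empty, so **the case $k=\infty$ adds no assumption**. For finite $k$ the condition is as follows.

- **(G$_k$)** *Growth*: $Z\in[0,1]^d$, and $|g(t,\mathbf X)|\ge c_1|t-\theta^*(\mathbf X)|^k$ for all $t\in[0,1]$, where $c_1>0$.

With bounded blocks, growth follows from a simple condition on the treatment effect. Let $k_M=M$ for OV and $k_M=M-1$ for SO.

**Lemma 2.1 (Growth from the Total Effect).** *Suppose (A1)–(A5) hold and, almost surely,*

$$Z\in[0,1]^d,\qquad \mathcal Y(1,\mathbf X)-\mathcal Y(0,\mathbf X)\ge c_1. \tag{4}$$

*Then (G$_k$) holds with $k=k_M$.*

Throughout, $\kappa=1/k\in[0,1]$ and $q=1+\kappa$.

## 3 Estimation

Set aside disjoint folds $\mathcal D_1,\mathcal D_2$ of $N_0=\lfloor N/4\rfloor$ blocks each. The remaining blocks give estimates $\hat\mu$ and $\hat e$. Define their pointwise errors

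$$\delta_\mu(\mathbf X)=\max_{j,a,s}|\hat\mu_j-\mu^*_j|(a,s,\mathbf X),\qquad \delta_e(\mathbf X)=\max_{j,a,s}|\hat e_j-e^*_j|(a,s,\mathbf X).$$

### 3.1 A Band Via the Indirect Approach

Let $\hat g$ be $g$ with $\hat\mu$ in place of $\mu^*$. It need not be monotone. The indirect policy for the shifted target $\mathcal T+y$ is

$$\hat\theta_{\rm IND}(\mathbf X;y)=\inf\{t\in[0,1]:\hat g(t,\mathbf X)\ge y\}.$$

For $\eta\in[0,\infty]$ and $f:\mathbb R^d\to\mathbb R$, let $\mathcal W_\eta f(\mathbf X)$ be the point nearest to $f(Z)$ in the band

$$\big[\hat\theta_{\rm IND}(\mathbf X;-\eta),\ \hat\theta_{\rm IND}(\mathbf X;\eta)\big].$$

Thus $\eta=0$ returns the indirect estimator, and $\eta=\infty$ is ordinary winsorization to $[0,1]$.

**Lemma 3.1 (Approximation Inside the Band).** *Under (A1)–(A5) and (G$_k$), for every $f$ and $0<\eta<\infty$,*

$$\mathcal E(\mathcal W_\eta f)\le 2\eta\,E|f(Z)-\theta^*(\mathbf X)|+C\eta^{q-2}E\delta_\mu^2 .$$

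*Moreover, $\mathcal E(\mathcal W_0f)\le CE\delta_\mu^q$ and $\mathcal E(\mathcal W_\infty f)\le E|f(Z)-\theta^*(\mathbf X)|$.*

This lemma explains the gain in (3). The band multiplies the approximation error by $2\eta$. Since $\mathcal W_\eta$ is a contraction, it does not increase the complexity of the class. We can therefore use a coarser class and incur less sampling error.

### 3.2 Direct Risk Minimization Inside the Band

Up to an additive constant, the estimated loss of Park et al. (2024) is $\hat L(t,\mathbf O)=\int_0^t\hat G(u,\mathbf O)\,du$, where

$$\hat G(t,\mathbf O)=\frac1n\sum_{j,a,s}w_{a,s}(t)\bigg[\hat\mu_j(a,s,\mathbf X)+\frac{\mathbb 1(A_j=a,S_{-j}=s)\{Y_j-\hat\mu_j(a,s,\mathbf X)\}}{\hat e_j(a,s,\mathbf X)}\bigg]-\mathcal T .$$

We use a multiwavelet basis (Alpert, 1993). Let $\mathcal V_l\subset L_2(\mathbb R^d)$ consist of the functions that are polynomials of coordinate degree less than $r$ on each dyadic cube of side $2^{-l}$. Let $\Phi_0$ be an orthonormal basis of $\mathcal V_0$, and let $\Phi_l$ be one of $\mathcal V_l\ominus\mathcal V_{l-1}$. We take these to be translates and dilates of finitely many functions supported in the unit cube, so that

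$$\sum_{\phi\in\Phi_l}|\phi(z)|\le C2^{ld/2}\quad\text{for all }z. \tag{5}$$

Given a top level $J$ and radii $b_0,\dots,b_J$, let

$$\mathcal F=\Big\{\sum_{l\le J}\sum_{\phi\in\Phi_l}u_\phi\phi\ :\ \sum_{\phi\in\Phi_l}|u_\phi|\le b_l\text{ for each }l\Big\}.$$

Our estimator is $\hat\theta=\mathcal W_\eta\hat f$, where $\hat f$ solves the following problem to within $1/N$:

$$\min_{f\in\mathcal F}\ \frac1{N_0}\sum_{i\in\mathcal D_1}\hat L\big(\mathcal W_\eta f(\mathbf X_i),\mathbf O_i\big). \tag{6}$$

The tuning parameters can be chosen from the data. Let $Q=\lceil\log_2N\rceil$, and solve (6) for every combination of

- $J\in\{0,\dots,Q\}$;
- $\eta\in\{0,\infty\}\cup\{1,2^{-1},\dots,2^{-Q}\}$;
- $b_l=2^{u+l(d/2-u'/Q)}$, with integers $0\le u\le Q$ and $0\le u'\le rQ$.

Let $\hat\theta_{\rm CV}$ be the candidate with the smallest average loss on $\mathcal D_2$. It uses no knowledge of $\beta\in(0,r)$, $L_0$, $k$, or the nuisance errors.

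### 3.3 Theoretical Properties

We impose the conditions of Park et al. (2024) on the nuisance estimates.

- **(E1)** $c\le\hat e_j\le1$.
- **(E2)** $0\le\hat\mu_j\le1$. Truncation achieves this without increasing the error.
- **(E3)** With probability at least $1-\Delta_N$, we have $E\{n^{-1}\sum_j(\hat\mu_j-\mu_j^*)^2(A_j,S_{-j},\mathbf X)\}\le r_\mu^2$, and the same bound for $\hat e$ with $r_e^2$. The expectation is over a new block, and $r_\mu,r_e\in[0,1]$.

On this event, (A3) gives $E\delta_\mu^2\le Mr_\mu^2/c$ and $E\delta_e^2\le Mr_e^2/c$. Hence

$$B_N:=E(\delta_e\delta_\mu)^q\le Cr_er_\mu .$$

To state the rate, define for $h=0,1,\dots$

$$\eta_0=N^{-\beta/(2\beta+\kappa d)},\qquad \eta_h=\eta_0\sqrt{(h+1)2^{hd}},\qquad p_h=2^{-h\beta}(\eta_0/\eta_h)^\kappa,$$

$$S_m=\sum_{h=0}^mp_h\eta_h^{q},\qquad V_m=\sum_{h=0}^mp_h\eta_h^2 .$$

Informally, $\eta_h$ is the smallest detectable change in the outcome regression at the $h$th resolution. The quantity $p_h$ is the fraction of blocks on which smoothness permits a corresponding change in the policy.

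If $r_\mu<\eta_0$, set $\rho_N=r_\mu^q$. Otherwise set

$$\rho_N=S_m,\qquad\text{where $m$ is the largest integer with }\eta_m\le1\text{ and }V_m\le r_\mu^2. \tag{7}$$

In the latter case, put $\Lambda=\log(er_\mu/\eta_0)$. Section A shows that

$$\rho_N\asymp\begin{cases}
N^{-(1+\kappa)\beta/(2\beta+\kappa d)}, & \beta>d/2,\\[2pt]
N^{-1/2}\Lambda^{3/2}, & \beta=d/2,\ k>1,\\[2pt]
\min\{r_\mu^2,\ N^{-1/2}(\log N)^{3/2}\}, & \beta=d/2,\ k=1,\\[2pt]
\min\{(\log N/N)^{\beta/d},\ r_\mu^{2\vartheta}(\Lambda/N)^{(1-\vartheta)\beta/d}\}, & \beta<d/2,
\end{cases} \tag{8}$$

where $\vartheta=(d-2\beta)/\{(2-\kappa)d-2\beta\}$.

Let $l_0=\lfloor d^{-1}\log_2(N\eta_0^2)\rfloor$, and let $A_0\ge1$ be the constant in (10) below. If $r_\mu<\eta_0$, we call (6) *well tuned* when $\eta=0$. If $r_\mu\ge\eta_0$, we call it well tuned when

- $J=l_0+m$ and $A_0\le b_l2^{-l(d/2-\beta)}\le4A_0$ for each $l$;
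- $\eta=\infty$ if $\eta_{m+1}>1$, and $\eta\in[\eta_m,2\eta_m]$ otherwise.

**Theorem 3.1.** *Suppose (A1)–(A6), (E1)–(E3) and (G$_k$) hold, and let $\tau\ge1$. With probability at least $1-e^{-\tau}-\Delta_N$, a well-tuned estimator satisfies*

$$R(\hat\theta)-R(\theta^*)\le C\Big\{\rho_N+B_N+\min\big(\tau\rho_N,\sqrt{\tau/N}\big)\Big\}. \tag{9}$$

*With probability at least $1-2e^{-\tau}-\Delta_N$, the estimator $\hat\theta_{\rm CV}$ satisfies (9) with the additional term $C\{(\tau+\log\log N)/N\}^{q/2}$.*

For $k=\infty$ and every $\beta>0$, the term $\rho_N$ is polynomially smaller than the first term of (2). Suppose further that $\beta<d/2$ and $r_\mu=N^{-a}$ with $\beta/(2d)<a<1/2$. The exponent of $\rho_N$ is then

$$\frac{a(d-2\beta)+\beta/2}{d-\beta}>\max\Big(a,\frac\beta d\Big).$$

For finite $k$ the nuisance term can also improve. If the nuisance rates hold in $L_{2q}(P)$, then $B_N\lesssim(r_er_\mu)^q$.

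To study optimality, fix deterministic functions $(\hat\mu,\hat e)$ satisfying (E1) and (E2). Let $\mathcal P_k(\hat\mu,\hat e)$ be the set of laws satisfying (A1)–(A6), (G$_k$) and the two error bounds in (E3). Define

$$\mathfrak R_N=\sup_{\hat\mu,\hat e}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_k(\hat\mu,\hat e)}E_P\,\mathcal E(\tilde\theta),$$

where $\tilde\theta$ may use $\hat\mu$, $\hat e$ and all $N$ blocks. This is the best guarantee that can follow from the assumptions.

**Theorem 3.2.** *Let $0<\mathcal T<1$, $L_0>0$, $\bar p\ge1$, $c\le2^{-M-1}$ and $c_1\le\mathcal T(1-\mathcal T)/4$.*

*(a) If $k=\infty$, then $\mathfrak R_N\asymp\rho_N+r_er_\mu$.*

*(b) If $1\le k\le k_M$, then $\rho_N\lesssim\mathfrak R_N\lesssim\rho_N+r_er_\mu$. For $k=k_M$, this remains true with (G$_k$) replaced by (4).*

Part (a) determines the minimax rate in the setting of Park et al. (2024). Part (b) determines it whenever $r_er_\mu\lesssim\rho_N$, which includes experiments with a known design.

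## 4 Discussion

The direct and indirect approaches use different information. The outcome regression rules out treatment levels that clearly miss the target, and smoothness of the policy helps to choose among the remaining levels. For rough policies, using both gives a rate below the bound for either one alone.

Several limitations remain. First, our bounds concern a new estimator and do not sharpen (2) for the Gaussian kernel estimator. Like (2), they assume that a nonconvex problem is solved globally. Second, for finite $k$ we have not shown that the nuisance term is sharp. Third, the lower bound $r_er_\mu$ uses the fact that (A5) constrains only block averages. Stronger restrictions on the unit-level regressions might permit a smaller term.

# Supplementary Material

## A Additional Details: Evaluation of the Rate

Suppose $r_\mu\ge\eta_0$, and let $\nu=(1-\kappa/2)d-\beta$. From the definitions,

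$$S_m=\eta_0^q\sum_{h\le m}(h+1)^{1/2}2^{h(d/2-\beta)},\qquad V_m=\eta_0^2\sum_{h\le m}(h+1)^{1-\kappa/2}2^{h\nu}.$$

Also $\eta_{m+1}\le C\eta_m$ and $V_{m+1}\le CV_m$. If $\beta>d/2$, the first series converges, so $\rho_N\asymp\eta_0^q$.

Now let $\beta\le d/2$. Let $m_1$ be the largest index with $V_{m_1}\le r_\mu^2$, and $m_2$ the largest with $\eta_{m_2}\le1$. Then

$$\rho_N=\min(S_{m_1},S_{m_2}),\qquad V_{m_1}\asymp r_\mu^2,\qquad \eta_{m_2}\asymp1,\qquad m_2+1\asymp\log N .$$

Unless $\beta=d/2$ and $k=1$, we have $\nu>0$. In that case $m_1+1\asymp\Lambda$ and $2^{m_1\nu}\asymp(r_\mu/\eta_0)^2\Lambda^{\kappa/2-1}$.

If $\beta=d/2$, then $S_m\asymp N^{-1/2}(m+1)^{3/2}$. This gives the second line of (8), since $\Lambda\lesssim\log N$. It also gives the third line, since $S_m=V_m$ when $k=1$.

If $\beta<d/2$, then $S_m$ is comparable to its last term, and $d/2-\beta=\vartheta\nu$. Therefore

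$$S_{m_2}\asymp\eta_0^{\kappa+2\beta/d}(\log N)^{\beta/d}=(\log N/N)^{\beta/d},$$

$$S_{m_1}\asymp r_\mu^{2\vartheta}\eta_0^{q-2\vartheta}\Lambda^{1/2-\vartheta(1-\kappa/2)}=r_\mu^{2\vartheta}(\Lambda/N)^{(1-\vartheta)\beta/d}.$$

This proves (8). Setting $\kappa=0$ gives the first term of (3).

## B Proof of Lemmas and Theorems

### B.1 Useful Lemmas

We use the inequalities of Bernstein and Fano, Rademacher symmetrization and contraction (Ledoux and Talagrand, 1991), and the following three results.

**Whitney's estimate** (DeVore and Popov, 1988). The cubewise orthogonal projection $\Pi_l$ onto $\mathcal V_l$ satisfies $\|f-\Pi_lf\|_1\le C\omega_r(f,2^{-l})_1$.

**Schütt's bound** (Schütt, 1984). For each integer $v\ge1$, the unit $\ell_1$ ball of $\mathbb R^K$ is covered by $2^{v-1}$ Euclidean balls of radius $C\{\log(e+K/v)/v\}^{1/2}$. If $v\ge K$, radius $CK^{-1/2}2^{-v/K}$ suffices.

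**Talagrand's inequality** (Bousquet, 2002). Let $\mathbb P$ be the empirical measure of $N_0$ independent observations. Let $\xi=\sup_\varphi|(\mathbb P-P)\varphi|$ over a separable, uniformly bounded class with variances at most $v^2$. With probability at least $1-e^{-x}$,

$$\xi\le2E\xi+C\big(v\sqrt{x/N_0}+x/N_0\big).$$

For $\phi\in\Phi_l$ we have $\langle f^*,\phi\rangle=\langle f^*-\Pi_{l-1}f^*,\phi\rangle$, with $\Pi_{-1}=0$. So (A6), (5) and Whitney's estimate give a constant $A_0\ge1$ such that

$$\sum_{\phi\in\Phi_l}|\langle f^*,\phi\rangle|\le A_02^{l(d/2-\beta)},\qquad \|f^*-\Pi_lf^*\|_1\le C2^{-l\beta}. \tag{10}$$

Put $D=2^{l_0d}$, so that $2^{-d}N\eta_0^2<D\le N\eta_0^2$. For $l=l_0+h$, the definitions give

$$2^{-l\beta}\asymp p_h\eta_h^\kappa,\qquad (h+1)2^{ld}\asymp N\eta_h^2,\qquad \sqrt{h+1}\;2^{l(d/2-\beta)}\asymp\sqrt N\,p_h\eta_h^q. \tag{11}$$

In the next three lemmas, the assumptions of Theorem 3.1 hold. We condition on the nuisance estimates and work on the event in (E3). Write

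$$\ell_\theta(\mathbf O)=\hat L(\theta(\mathbf X),\mathbf O)-\hat L(\theta^*(\mathbf X),\mathbf O).$$

Since $\hat G$ is bounded, $|\ell_\theta-\ell_{\theta'}|\le C|\theta-\theta'|$.

**Lemma B.1.** *Suppose that for all $\theta$ in a class $\Theta$,*

$$|(\mathbb P-P)\ell_\theta|\le y\|\theta-\theta^*\|_{P,2}+w. \tag{12}$$

*If $\hat\theta$ minimizes $\mathbb P\ell_\theta$ over $\Theta$ to within $1/N$, then*

$$\mathcal E(\hat\theta)\le3\inf_{\Theta}\mathcal E+C(y^q+B_N+w+1/N).$$

*Proof.* A direct calculation gives

$$E\{\hat G(t,\mathbf O)\mid\mathbf X\}-g(t,\mathbf X)=\frac1n\sum_{j,a,s}w_{a,s}(t)\frac{(\hat\mu_j-\mu_j^*)(\hat e_j-e_j^*)}{\hat e_j}.$$

Its absolute value is at most $\delta_e\delta_\mu/c$. The exponents $q$ and $k+1$ are conjugate, so Hölder's inequality gives

$$|P\ell_\theta-\mathcal E(\theta)|\le CB_N^{1/q}\|\theta-\theta^*\|_{P,k+1}.$$

For finite $k$, condition (G$_k$) implies $\mathcal E(\theta)\ge c_1\|\theta-\theta^*\|_{P,k+1}^{k+1}/(k+1)$. By Young's inequality, for every $x\ge0$,

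$$x\|\theta-\theta^*\|_{P,k+1}\le\mathcal E(\theta)/4+Cx^q .$$

This also holds for $k=\infty$, because $|\theta-\theta^*|\le1$. Since $k+1\ge2$, we obtain

$$|\mathbb P\ell_\theta-\mathcal E(\theta)|\le\mathcal E(\theta)/2+C(y^q+B_N)+w.$$

Apply this to $\hat\theta$ and to an arbitrary member of $\Theta$. ∎

For the next two lemmas, let $r_\mu\ge\eta_0$, let (6) be well tuned, and let $m$ be as in (7). When $k<\infty$, we discard the basis functions supported outside the unit cube, since they vanish at $Z$ almost surely.

**Lemma B.2.** *The class $\mathcal F$ is covered by at most $e^{CD}$ balls in $L_2(\mathbb R^d)$, centered in $\mathcal F$, of radius $\sigma=CS_m/\eta_0$.*

*Proof.* If $k=\infty$, then $l_0=0$ and $\eta_0=N^{-1/2}$. By (11), one ball of radius $\sum_lb_l\lesssim\sqrt NS_m$ suffices.

Let $k<\infty$. Level $l$ has $K_l\asymp2^{ld}$ coefficients. We apply Schütt's bound at each level, with an index $v_l$, and take the product of the covers.

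For $l<l_0$, take $v_l=\lceil(\beta+1)(l_0-l)\rceil K_l$. These indices sum to at most $CD$. The radius at level $l$ is at most $C2^{-l_0\beta}2^{-(l_0-l)}$. These radii sum to at most $C\eta_0^\kappa=CS_0/\eta_0$.

For $l=l_0+h$, let $\pi_h\propto2^{h(d/2-\beta)}$ be a probability vector on $\{0,\dots,m\}$, and take $v_l=\lceil D\pi_h\rceil$. Then $\sum_h(v_{l_0+h}-1)\le D$. With $\bar b=\sum_hb_{l_0+h}$, we have $b_{l_0+h}\asymp\pi_h\bar b$. By orthogonality, the squared radius from these levels is at most

$$\frac{C\bar b^2}{D}\sum_h\pi_h\{h+1+\log(1/\pi_h)\}.$$

Gibbs' inequality gives $\sum_h\pi_h\log(1/\pi_h)\le\sum_h\pi_h(h+1)$, because $\sum_he^{-(h+1)}\le1$. Next,

$$\sum_h\pi_h(h+1)\asymp\Big(\sum_h\pi_h\sqrt{h+1}\Big)^2.$$

Indeed, both sides are of order $1$ if $\beta>d/2$, and of order $m+1$ otherwise. By (11), the squared radius is therefore at most $CNS_m^2/D\lesssim S_m^2/\eta_0^2$. Moving the centers into $\mathcal F$ at most doubles the radius. ∎

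**Lemma B.3.** *With probability at least $1-e^{-\tau}$, inequality (12) holds on $\{\mathcal W_\eta f:f\in\mathcal F\}$ with*

$$y=C\sqrt{(D+\tau)/N},\qquad w=C\{S_m+\min(\sigma,1)y+y^2\}.$$

*Proof.* Let $\varepsilon_i$ be independent random signs. Put

$$\zeta_\phi=N_0^{-1/2}\sum_{i\in\mathcal D_1}\varepsilon_i\phi(Z_i),\qquad v_\phi=E\phi^2(Z).$$

Then $E\zeta_\phi^2=v_\phi\le\bar p$, and $\sum_{\phi\in\Phi_l}v_\phi\le C2^{ld}$ by (5).

Let $\phi\in\Phi_{l_0+h}$ with $1\le h\le m$. By (5) and (11), $\sqrt{h/N_0}\,\|\phi\|_\infty\le C\eta_h\le C$. Since $\cosh x\le1+Cx^2$ on bounded intervals,

$$E\cosh(\sqrt h\,\zeta_\phi)-1\le(1+Chv_\phi/N_0)^{N_0}-1\le Chv_\phi e^{C_1h}$$

for a constant $C_1$. For $u\ge2$ we have $(|x|-u)_+^2\le8e^{-u}(\cosh x-1)$. With $\lambda=C_1+d+2$, it follows that

$$E(|\zeta_\phi|-\lambda\sqrt h)_+^2\le Cv_\phi e^{-(d+2)h}.$$

Set $t_l=\lambda\sqrt{(l-l_0)_+}$ and $U^2=\sum_{l\le J}\sum_{\phi\in\Phi_l}(|\zeta_\phi|-t_l)_+^2$. Summing over all levels, including those with $t_l=0$, gives $EU^2\le CD$.

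Fix a center $f_0$ from Lemma B.2. Let $f\in\mathcal F$ satisfy $\|f-f_0\|_2\le\sigma$, and let $u_\phi$ be the coefficients of $f-f_0$. Split each $|\zeta_\phi|$ at $t_l$. The Cauchy–Schwarz inequality and (11) give

$$\Big|\sum_\phi u_\phi\zeta_\phi\Big|\le2\sum_lt_lb_l+\sigma U\le C\sqrt NS_m+\sigma U .$$

Let $\xi(f_0)$ be the supremum of $|(\mathbb P-P)(\ell_{\mathcal W_\eta f}-\ell_{\mathcal W_\eta f_0})|$ over these $f$. The loss $\ell_{\mathcal W_\eta f}$ is $C$-Lipschitz in $f(Z)$. Symmetrization and contraction therefore give

$$E\xi(f_0)\lesssim S_m+\sigma\sqrt{D/N}\lesssim S_m.$$

In addition, $\|\mathcal W_\eta f-\mathcal W_\eta f_0\|_{P,2}\le C\min(\sigma,1)$.

Apply Talagrand's inequality to each $\xi(f_0)$ and Bernstein's inequality to each $\ell_{\mathcal W_\eta f_0}$, with $x=C'D+\tau$ for a large constant $C'$. By a union bound, with probability at least $1-e^{-\tau}$, all centers satisfy

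$$\xi(f_0)\lesssim S_m+\min(\sigma,1)y+y^2,\qquad |(\mathbb P-P)\ell_{\mathcal W_\eta f_0}|\le y\|\mathcal W_\eta f_0-\theta^*\|_{P,2}+y^2 .$$

The triangle inequality completes the proof. ∎

### B.2 Proof of Lemma 2.1

Fix $\mathbf X$, and let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$. For OV,

$$g(t)+\mathcal T=E\,\bar\mu\Big(\mathbb 1(U_1\le t),\ \sum_{j\ge2}\mathbb 1(U_j\le t)\Big).$$

Let $t'<t$. By (A5), the integrand at $t$ is at least the integrand at $t'$. If every $U_j$ lies in $(t',t]$, their difference is $g(1)-g(0)$. Thus $g(t)-g(t')\ge c_1(t-t')^n\ge c_1(t-t')^M$. For SO the first argument of $\bar\mu$ is zero, and only $n-1$ uniform variables are involved.

Finally, (1) and continuity give $g(\theta^*)(t-\theta^*)\ge0$ for all $t\in[0,1]$. Hence $|g(t)|\ge|g(t)-g(\theta^*)|\ge c_1|t-\theta^*|^{k_M}$. ∎

### B.3 Proof of Lemma 3.1

The case $\eta=\infty$ follows from $|g|\le1$. Let $\eta<\infty$ and fix $\mathbf X$. Write $[t_-,t_+]$ for the band and $t=\mathcal W_\eta f(\mathbf X)$. Note that $|\hat g-g|\le\delta_\mu$.

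Let $u$ lie strictly between $t$ and $\theta^*$.

- If $\theta^*<u<t$, then $u<t_+$, so $\hat g(u)<\eta$. Hence $0\le g(u)\le\eta+\delta_\mu$.
- If $t<u<\theta^*$, then $t_-<u<1$, so $\hat g(t_-)\ge-\eta$. Hence $0\ge g(u)\ge g(t_-)\ge-\eta-\delta_\mu$.

In both cases $|g(u)|\le\eta+\delta_\mu$, and so

$$\int_{\theta^*}^tg(u)\,du\le(\eta+\delta_\mu)|t-\theta^*| .$$

If $\delta_\mu<\eta$, then $\{\hat g\ge\eta\}\subset\{g\ge0\}\subset\{\hat g\ge-\eta\}$. The band then contains $\theta^*$, so $|t-\theta^*|\le|f(Z)-\theta^*|$.

If $\delta_\mu\ge\eta$, then $|g|\le2\delta_\mu$ between $t$ and $\theta^*$. Condition (G$_k$) gives $|t-\theta^*|\le C\delta_\mu^\kappa$, which is trivially true when $\kappa=0$.

Combining the two cases,

$$\int_{\theta^*}^tg(u)\,du\le2\eta|f(Z)-\theta^*|+C\delta_\mu^q\,\mathbb 1(\delta_\mu\ge\eta).$$

For $\eta>0$, the last term is at most $C\eta^{q-2}\delta_\mu^2$, because $q\le2$. Taking expectations proves the remaining claims. ∎

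### B.4 Proof of Theorem 3.1

Work on the event in (E3). If $r_\mu<\eta_0$, Lemma 3.1 and Jensen's inequality give $\mathcal E(\hat\theta)\lesssim r_\mu^q=\rho_N$.

Now let $r_\mu\ge\eta_0$. We may assume $\tau\le N$, because $\mathcal E\le1$ and $S_m\ge N^{-q/2}\ge1/N$.

*Approximation error.* By (10), $f=\Pi_Jf^*$ belongs to $\mathcal F$. By (10) and (11), $E|f(Z)-\theta^*|\lesssim p_m\eta_m^\kappa$.

If $\eta_{m+1}>1$, then $\eta_m\asymp1$. Lemma 3.1 gives $\mathcal E(\mathcal W_\infty f)\lesssim p_m\eta_m^q\le S_m$.

Otherwise, maximality of $m$ gives $r_\mu^2<V_{m+1}\lesssim V_m$. Lemma 3.1 then gives

$$\mathcal E(\mathcal W_\eta f)\lesssim p_m\eta_m^q+\eta_m^{q-2}\sum_{h\le m}p_h\eta_h^2\le2S_m,$$

since $\eta_m^{q-2}\le\eta_h^{q-2}$ for $h\le m$.

*Sampling error.* We have $D/N\le(D/N)^{q/2}\le\eta_0^q=S_0$ and $\sigma\sqrt{D/N}\lesssim S_m$. Lemmas B.1 and B.3 therefore give, with probability at least $1-e^{-\tau}$,

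$$\mathcal E(\hat\theta)\lesssim S_m+B_N+(\tau/N)^{q/2}+\min(\sigma,1)\sqrt{\tau/N}.$$

Each of the last two terms is at most $C\min(\tau S_m,\sqrt{\tau/N})$. This proves (9).

*Selection.* We may assume $N\ge A_0$, since otherwise the claim holds by enlarging $C$. The grid then contains a well-tuned choice:

- The level $J=l_0+m$ is available, because $2^{Jd}\le N\eta_m^2\le N$.
- A suitable $\eta$ is available, because $N^{-1/2}\le\eta_m\le1$.
- Suitable radii are given by $u=\lceil\log_2A_0\rceil$ and $u'=\lfloor\beta Q\rfloor$.

There are at most $CQ^4$ candidates. Condition on $\mathcal D_1$ and apply Bernstein's inequality on $\mathcal D_2$. With probability at least $1-e^{-\tau}$, inequality (12) holds for all candidates with $y=C\{(\tau+\log\log N)/N\}^{1/2}$ and $w=y^2$. If $y\le1$, Lemma B.1 gives the claim. If $y>1$, the claim is trivial. ∎

### B.5 Proof of Theorem 3.2

The upper bounds follow by integrating (9) over $\tau$. For the lower bounds, let $Z$ be uniform on $[0,1]^d$, and put $c_{\mathcal T}=\mathcal T(1-\mathcal T)/4$. In both constructions below, potential outcomes are drawn independently of treatment given $Z$, so (A1) and (A2) hold.

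#### The term $\rho_N$

First suppose $r_\mu\ge\eta_0$. If $\beta\le d/2$, take $m$ as in (7). If $\beta>d/2$, take $m=0$, which suffices because $\rho_N\asymp S_0$. Write $l=l_0+h$ for $0\le h\le m$.

*Policies.* We claim that $p_h2^{ld}\gtrsim1$. For $h=0$ this quantity equals $D\ge1$. For $\beta\le d/2$ it is at least $D(h+1)^{-\kappa/2}$, which is bounded below because $h\le\log_2N$ and $D\asymp N^{\kappa d/(2\beta+\kappa d)}$.

At level $h$, take $G_h=\lceil p_h2^{ld}\rceil\asymp p_h2^{ld}$ groups. Each group consists of $T_h=\lceil4\cdot2^{h\beta/2}\rceil$ dyadic cubes of side $2^{-l-l_1}$. Since $p_h\le2^{-h\beta}$, the total volume of all cubes is at most $C2^{-l_1d}$. Fix the constant $l_1$ so that this is at most one. The cubes can then be placed disjointly in $[0,1]^d$, largest first.

Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $(0,1)^d$. An index $\omega$ selects one cube from each group. On each selected cube of level $h$, let $f_\omega$ equal $\epsilon\eta_h^\kappa$ times the copy of $\chi$ rescaled to that cube. Elsewhere let $f_\omega=0$. Here $\epsilon\in(0,1)$ is a small constant.

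By (11), the level-$h$ part of $f_\omega$ has $L_1$ norm at most $C\epsilon2^{-l\beta}$. Its modulus of smoothness at $t$ is at most $C\epsilon2^{-l\beta}\min\{1,(2^lt)^r\}$. Since $0<\beta<r$, summing over levels shows that $f_\omega$ satisfies the norm bound in (A6) when $\epsilon$ is small.

*Laws.* Every block has $M$ units with covariate $Z$. Treatments are independent fair coins, and $\hat e=e^*$. Let $k'=k$ if $k<\infty$, and $k'=1$ otherwise. Define

$$H(a,s)=\binom{a+s}{k'}\Big/\binom M{k'}\ \text{ for OV},\qquad H(a,s)=\binom{s}{k'}\Big/\binom{M-1}{k'}\ \text{ for SO}.$$

Then $H$ is nondecreasing with values in $[0,1]$, and $\sum_{a,s}w_{a,s}(t)H(a,s)=t^{k'}$.

Let $\gamma(z)=c_{\mathcal T}\eta_h^{1-\kappa k'}$ on every cube of level $h$, selected or not, and let $\gamma(z)=c_{\mathcal T}$ elsewhere. Given $(\mathbf A,Z)$, the outcomes are independent Bernoulli variables with means $\mu_\omega(A_j,S_{-j},Z)$, where

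$$\mu_\omega=\mathcal T+\gamma(z)\{H(a,s)-f_\omega(z)^{k'}\}.$$

Take $\hat\mu=\mathcal T+\gamma(z)H(a,s)$, which does not depend on $\omega$.

Assumptions (A3)–(A5) hold. Moreover $g=\gamma\cdot(t^{k'}-f_\omega^{k'})$, so $\theta^*=f_\omega$ and

$$|g(t,z)|\ge\gamma(z)|t-f_\omega(z)|^{k'}. \tag{13}$$

For finite $k$ we have $\gamma\equiv c_{\mathcal T}\ge c_1$, so both (G$_k$) and (4) hold.

The difference $\mu_\omega-\hat\mu$ vanishes off the selected cubes. On a selected cube of level $h$, its absolute value is at most $\epsilon\eta_h$. Its squared norm is thus at most $C\epsilon^2V_m$, which is at most $r_\mu^2$ for small $\epsilon$. All these laws therefore belong to $\mathcal P_k(\hat\mu,\hat e)$.

*Testing.* Suppose two indices differ in a single group of level $h$. The Bernoulli means are bounded away from $0$ and $1$. By (11), for small $\epsilon$, the Kullback–Leibler divergence between the two samples is at most

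$$CN\epsilon^2\eta_h^22^{-ld}\le C'\epsilon^2(h+1)\le\tfrac14\log T_h.$$

Draw $\omega$ uniformly, and apply Fano's inequality conditionally on the selections in the other groups. Any guess of the selected cube in this group is wrong with probability at least $1-1/4-\log2/\log T_h\ge1/4$.

Given an estimator $\tilde\theta$, guess the selection whose policy is nearest to $\tilde\theta$ in the $L_{k'+1}$ norm on the group. By (13) and the triangle inequality, a wrong guess means that the group contributes at least a constant multiple of

$$\eta_h^{1-\kappa k'}\,\eta_h^{\kappa(k'+1)}\,2^{-ld}=\eta_h^q2^{-ld}$$

to the excess risk. The groups are disjoint, so

$$\mathfrak R_N\gtrsim\sum_{h\le m}G_h\eta_h^q2^{-ld}\ge S_m .$$

If $r_\mu<\eta_0$, use only level $h=0$, with the same cubes. Replace $\eta_0$ by $r_\mu$ in the definitions of $f_\omega$ and $\gamma$. All the constraints still hold, and the argument gives $\mathfrak R_N\gtrsim r_\mu^q$.

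#### The term $r_er_\mu$ for $k=\infty$

We adapt the random-sign method of Robins et al. (2009) and Balakrishnan et al. (2023). The signs must cancel within a block, so that the MRTP stays smooth and (A5) is preserved.

Assume $r_er_\mu>0$. Blocks have two units, with covariates $\mathbf X_j=(Z,j)$. Put

$$\alpha=c_{\mathcal T}r_\mu/4,\qquad \epsilon=r_e/2,\qquad \gamma=\alpha\epsilon .$$

Choose $a_0\in(0,1/2]$ so small that every constant in $[0,a_0]$, multiplied by a fixed smooth cutoff equal to one on the unit cube, satisfies the norm bound in (A6). For $u\in\{1,2\}$, let

$$H_u(0,0)=H_u(1,0)=0,\qquad H_u(0,1)=u,\qquad H_u(1,1)=2 .$$

Given conditional means $\mu_1,\mu_2$ within $c_{\mathcal T}$ of $\mathcal T$, let $(Y_1,Y_2)$ have mass function

$$\pi(y_1)\pi(y_2)\bigg\{1+\sum_{j=1}^2\frac{(\mu_j-\mathcal T)(y_j-\mathcal T)}{\mathcal T(1-\mathcal T)}\bigg\}, \tag{14}$$

where $\pi$ is the Bernoulli$(\mathcal T)$ mass function. This is a probability distribution with the stated means.

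*The null law $P_1$.* Treatment is uniform on $\{0,1\}^2$, and $\mu_j=\mathcal T+\gamma(H_1-a_0)$. Let $(\hat\mu,\hat e)$ be the nuisance functions of $P_1$.

*The alternatives $P_{2,\xi}$.* Split the unit cube into $N^2$ cells of equal volume. Let $\xi(z)\in\{-1,1\}$ be constant on cells, and put $\xi_1=\xi$ and $\xi_2=-\xi$. Set

$$\Pr(\mathbf A=\mathbf a\mid Z=z)=\tfrac14\{1+\epsilon\xi(z)(a_2-a_1)\},$$

$$\mu_j(a,s,z)=\mathcal T+\gamma\{H_2(a,s)-a_0\}-\alpha\xi_j(z)\mathbb 1\{(a,s)=(0,1)\}.$$

All means lie within $c_{\mathcal T}$ of $\mathcal T$. The last term cancels in the block average, so (A5) holds. Assumptions (A3), (A4) and the bounds in (E3) are immediate.

*Separation.* Under every alternative, $g=\gamma(2t-a_0)$ for both outcomes, so $\theta^*=a_0/2$. Under $P_1$, we have $g=\gamma(t+t^2-a_0)$ for OV and $g=\gamma(t-a_0)$ for SO. In either case $\theta^*$ is a constant in $[2a_0/3,a_0]$. Hence (A6) holds for all these laws.

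The slope of $g$ is always at least $\gamma$, and the two MRTPs differ by at least $a_0/6$. Thus every policy $\theta$ satisfies

$$\mathcal E_1(\theta)+\mathcal E_2(\theta)\ge\frac\gamma4\Big(\frac{a_0}6\Big)^2, \tag{15}$$

where $\mathcal E_1$ is the excess risk under the null and $\mathcal E_2$ is the common excess risk under the alternatives.

*Indistinguishability.* Draw the signs on the cells independently and uniformly. At a fixed $z$, the averaged probability of each treatment vector is $1/4$. Unit $j$ has $(A_j,S_{-j})=(0,1)$ with probability $(1+\epsilon\xi_j)/4$, and

$$E_\xi\Big[\frac{1+\epsilon\xi_j}4\{\gamma(2-a_0)-\alpha\xi_j\}\Big]=\frac{\gamma(1-a_0)}4 .$$

This equals the value of $e_j(\mu_j-\mathcal T)$ at $(0,1)$ under $P_1$. At every other $(a,s)$, the mean $\mu_j$ is the same under the null and the alternatives. Since (14) is affine in the means, the averaged law of one block is exactly $P_1$.

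With probability at least $1/2$, the $N$ values of $Z$ fall in distinct cells. Given such values, the signs of the blocks are independent, so the sample has the same conditional law under the mixture as under $P_1$. The total variation distance between the two sample laws is therefore at most $1/2$.

By (15), $\mathfrak R_N\gtrsim\gamma\asymp r_er_\mu$. Taking the larger of the two lower bounds completes the proof. ∎
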